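# A Fourth Mechanism of Feature Learning in Networks as Deep as They Are Wide

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-width effects in a deep network are governed by the ratio of its depth $L$ to its width $d$. Their role in training has mostly been studied perturbatively or for a single gradient step. We determine the training dynamics in the limit $L/d\to T$, for every finite $T$ and every fixed dataset, for linear networks and for nonlinear networks with smooth shaped activations. With any positive amount of noise, the limit is given at all times by an exact formula, and it relaxes to the Bayesian posterior in a time independent of the width. Without noise, the limit exists at all times for linear networks, and up to an almost surely positive lifetime for nonlinear ones. The resulting phase diagram is sharp: under the NTK scaling, the network is in the kernel phase if and only if $T=0$. For $T>0$, features change by an amount of order one although no layer aligns, disaligns or rescales. The network instead learns by reweighting fluctuations that are already present at initialization.

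## 1 Introduction

A wide network under the NTK scaling trains with a frozen kernel (Jacot et al., 2018), while a finite one learns features. To understand the difference without expanding in the inverse width, Xu and Ziyin (2025) solved a one-hidden-layer linear network on one-dimensional data. They found three mechanisms of feature learning: alignment, disalignment and rescaling. In their model the alignment between layers serves as an order parameter for the two phases, and their experiments show the same mechanisms in networks of moderate depth.

Depth is absent from that phase diagram, yet finite-width effects accumulate with it. At $L/d\to T>0$ they are of order one (Hanin and Nica, 2020), so an expansion in $L/d$ cannot be truncated. This limit is well understood at initialization (Li et al., 2022). We ask what training does there, and whether the three mechanisms account for it. Our contributions are as follows.

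- We obtain the joint limit of the outputs, the features and the NTK along training, to all orders in $L/d$, for arbitrary data (Theorem 1).
- We identify a fourth mechanism, learning by reweighting, and show that the other three are absent (Proposition 2 and Corollary 1).
- We prove that noisy training reaches the Bayesian posterior in width-independent time (Theorem 2).
- We prove that $L/d\to0$ is necessary and sufficient for the kernel phase, among limits with finite $T$ (Theorem 3).

Section 2 reviews earlier work. Section 3 presents the limit and the mechanism, and Section 4 the phase diagram. Appendix A contains the proofs.

## 2 Related Work

**Finite-width corrections.** Hanin and Nica (2020) computed moments of the NTK of a ReLU network and the mean of its first update, and proposed that deep and wide networks learn features. Dyer and Gur-Ari (2020), Roberts et al. (2022) and Bordelon and Pehlevan (2023) treat training by expansions in the inverse width. Bhandarkar and Hanin (2026) analyze one gradient step in deep linear networks. The exact solutions of Xu and Ziyin (2025) and Kunin et al. (2024) are nonperturbative but have one hidden layer.

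**Large depth and width.** Martens et al. (2021) introduced activation shaping. Li et al. (2022) derived the covariance SDE of shaped networks at initialization, and the first part of our Proposition 1 adapts their argument to several correlated copies of the weights. Hanin and Zlokapa (2023) and Bassetti et al. (2024) study Bayesian inference for linear networks in this limit. Du and Hu (2019) prove convergence for linear networks whose width exceeds the depth by a sufficiently large factor. Residual networks with scaled branches have deterministic limits (Bordelon et al., 2024; Zhang and Hayou, 2026), whereas ours is random.

**Flows on Gaussian space.** Proposition 2 is an instance of the change of variables of Cruzeiro (1983) and the time reversal of Crooks (1999). Our stability argument follows Crippa and De Lellis (2008), and Lemma 2 is a version of an inequality of Ambrosio, Bruè and Trevisan (2018). The new step is to apply these tools uniformly in depth and width. This reduces training, which reuses every weight matrix in both directions, to forward passes through untrained networks.

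## 3 A Nonperturbative Limit of Training

### 3.1 Problem Setting and Solution

Consider the network of width $d$
$$
h_0=W_0x,\qquad z_l=\sigma(h_l),\qquad h_l=\frac{W_lz_{l-1}}{\sqrt d}\quad(1\le l\le L),\qquad f(x)=\frac{u^\top z_L}{\sqrt d},
$$
with the shaped activation
$$
\sigma(h)=h+L^{-1/2}\psi(h).
$$
The function $\psi$ is smooth and even, and its derivatives of every positive order are bounded. The choice $\psi=0$ gives a linear network. The choice $\psi(h)=2g(h)-h$, with $g$ the softplus, GELU or SiLU, gives a leaky version of $g$.

The parameter vector $\theta=(W_0,\dots,W_L,u)$ is initialized from the standard Gaussian measure $\mu$. Throughout,
$$
d,L\to\infty,\qquad L/d\to T\in[0,\infty).
$$

Fix inputs $x_1,\dots,x_n$ and write $f=(f(x_\alpha))_{\alpha\le n}$. A subset $I$ of the inputs, not all zero, is used for training with arbitrary labels $y_\alpha$. The others are test points. Put $r_\alpha=(f_\alpha-y_\alpha)1_{\alpha\in I}$ and $\ell=|r|^2/2$. Training follows
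$$
d\theta_t=-\frac1L\big(\nabla\ell(\theta_t)+\varepsilon\theta_t\big)\,dt+\sqrt{\frac{2\varepsilon}{L}}\,dB_t. \tag{1}
$$
This is gradient flow when $\varepsilon=0$, and Langevin training with matching weight decay when $\varepsilon>0$. The learning rate $1/L$ keeps the NTK of order one.

Define
$$
\Gamma(F,G)=\frac{\nabla F\cdot\nabla G}{L},\qquad \Gamma(F)=\frac{|\nabla F|^2}{L},\qquad \mathcal LF=\frac{\operatorname{tr}\nabla^2F-\theta\cdot\nabla F}{L}.
$$
We track $O=(f,V,K,D)$, where
$$
V_{\alpha\beta}=\frac{z_L(x_\alpha)\cdot z_L(x_\beta)}{d},\qquad K_{\alpha\beta}=\Gamma(f_\alpha,f_\beta),\qquad D=\mathcal Lf.
$$
Thus $V$ is the feature kernel and $K$ is the NTK. Gradient flow obeys $\dot f=-Kr$. Let $S$ and $R$ be the traces of $V$ and $K$ over the training inputs. Then $\mathcal L\ell=r\cdot D+R$.

We first describe untrained networks. For an independent copy $\xi$ of $\theta$, let
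$$
\theta(\rho)=\theta\cos(\rho/\sqrt L)+\xi\sin(\rho/\sqrt L).
$$
Given $N$ independent choices of $\xi$, write $\delta_j=f(\theta_j(\rho))-f(\theta)$ and
$$
\hat K=\frac1{N\rho^2}\sum_j\delta_j\delta_j^\top,\qquad \hat D=\frac2{N\rho^2}\sum_j\delta_j. \tag{2}
$$

**Proposition 1.**

1. *Let $\theta^1,\dots,\theta^m$ be jointly Gaussian copies of $\theta$, with $\operatorname{Cov}(\theta^a,\theta^{a'})=C_{aa'}\mathrm{Id}$ and $L(1-C_{aa'})\to\Delta_{aa'}$. Let the matrix $Q(s)$, indexed by pairs (input, copy), start from $x_\alpha\cdot x_\beta$ and solve*
$$
dQ=\big(\Psi(Q)-\Delta\circ Q\big)\,ds+\sqrt{T/2}\;Q^{1/2}(d\mathsf B+d\mathsf B^\top)Q^{1/2}. \tag{3}
$$
*Here $\Psi(Q)=\mathbb E_{h\sim\mathcal N(0,Q)}\psi(h)\psi(h)^\top$, the product $\circ$ is entrywise, and $\mathsf B$ is a matrix of independent Brownian motions. A singular start means the limit in law of the start $Q(0)+\iota\,\mathrm{Id}$ as $\iota\downarrow0$. Then $(f(\theta^a),V(\theta^a))_a$ converges in law. The feature kernels become the diagonal blocks of $Q(1)$, and the outputs are conditionally $\mathcal N(0,Q(1))$.*

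2. *Let $\omega_t$ be the stationary Ornstein–Uhlenbeck process with generator $\mathcal L$. Then $O(\omega_t)$ converges in law, locally uniformly in $t$, to a stationary process $\mathbf O_t$. Its finite-dimensional laws are obtained by applying part 1 to the copies in (2), then letting $N\to\infty$ and $\rho\to0$.*

In part 2, $\Delta$ is a tree metric. Times $t$ and $t'$ are at distance $|t-t'|$, and each $\theta_j(\rho)$ is at distance $\rho^2/2$ from its base point.

For $M>0$, let $\tau_M\le M$ be the time at which
$$
A_t=\int_0^t\big(1+|\mathcal L\ell(\theta_s)|\big)\,ds
$$
reaches $M$. It is a function of the path of $O$.

**Theorem 1.**

1. **(Noisy training)** *For $\varepsilon>0$, every $t$, and every bounded continuous functional $\Phi$ of a path on $[0,t]$,*
$$
\lim_{d\to\infty}\mathbb E\,\Phi\big((O(\theta_s))_{s\le t}\big)=\mathbb E\Big[Z_t\,\Phi\big((\mathbf O_{\varepsilon s})_{s\le t}\big)\Big].
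$$
*The weight is evaluated along $s\mapsto\mathbf O_{\varepsilon s}$ and equals*
$$
Z_t=\exp\left(\frac{\ell_0-\ell_t}{2\varepsilon}+\int_0^t\Big[\frac{r\cdot D+R}{2}-\frac{r^\top Kr}{4\varepsilon}\Big]ds\right). \tag{4}
$$

2. **(Gradient flow)** *For $\varepsilon=0$ and every $M$, the time $\tau_M$ and the path $O(\theta_{t\wedge\tau_M})$ converge jointly in law, in the uniform topology. The limits define one process with lifetime $\tau_*=\sup_M\tau_M>0$. Up to each $\tau_M$, it is the limit in law, in $L^1(dt)$, of the process in part 1 as $\varepsilon\to0$.*

3. **(Infinite lifetime)** *If the network is linear, or if $T=0$, then $\tau_*=\infty$ almost surely. The unstopped gradient flow then converges on every bounded time interval.*

**Remark.** The theorem needs no smallness of $T$, $\psi$ or the labels, and no condition on the geometry of the inputs. It determines the law of the trajectory, which is in general random. For nonlinear networks with $T>0$ and $\varepsilon=0$, we do not know whether $\tau_*$ can be finite.

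### 3.2 Learning by Reweighting

Formula (4) expresses a trained network as an untrained one with a statistical weight. The weight degenerates as $\varepsilon\to0$, but the following bound does not.

**Proposition 2.** *For every width, depth, $\varepsilon\ge0$ and measurable $\varphi\ge0$,*
$$
\mathbb E\Big[\varphi(\theta_t)\,e^{-\int_0^t\mathcal L\ell(\theta_s)ds}\Big]\le\int\varphi\,d\mu,
\qquad\text{hence}\qquad
\mathbb E\big[\varphi(\theta_t);\,t\le\tau_M\big]\le e^M\!\int\varphi\,d\mu. \tag{5}
$$

Following Xu and Ziyin (2025), measure the alignment of consecutive layers by $\zeta_l=\|W_{l+1}W_l\|/(\|W_{l+1}\|\|W_l\|)$, in the Frobenius or the operator norm.

**Corollary 1.** *Fix $t$.*

1. *Under gradient flow, the changes of all the norms $\|W_l\|$ and all the alignments $\zeta_l$ tend to zero in probability, uniformly in $l$.*
2. *If any statistic $F_d(\theta)$ tends in probability to a constant $c$ at initialization, then $\mathbb P(|F_d(\theta_t)-c|>\delta,\ t\le\tau_M)\to0$ for all $\delta,M>0$. The restriction $t\le\tau_M$ can be dropped if $\varepsilon>0$, $\psi=0$ or $T=0$.*

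The first part rules out alignment, disalignment and rescaling. The second rules out every other order parameter that concentrates at initialization. Only quantities that fluctuate from one initialization to another can change, and training acts by moving probability among their possible values. We call this *learning by reweighting*. Section 4 shows that it does move the features when $T>0$.

### 3.3 Where does training end?

Reweighting is strong enough to carry out full Bayesian inference.

**Theorem 2.** *For every $T\ge0$, $\varepsilon>0$ and bounded continuous $\varphi$,*
$$
\lim_{t\to\infty}\ \lim_{d\to\infty}\mathbb E\,\varphi(O(\theta_t))=\frac{\mathbb E\big[\varphi(\mathbf O_0)\,e^{-\ell/\varepsilon}\big]}{\mathbb E\,e^{-\ell/\varepsilon}}.
$$

The order of the limits matters. Noise needs a time of order $L/\varepsilon$ to refresh an individual weight, yet the outputs, the features and the NTK equilibrate in a time that does not grow with the network.

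As $\varepsilon\to0$, the posterior concentrates on the smallest loss in the support of the prior. That loss is zero if, for example, the training inputs are linearly independent, because $Q(1)$ is then positive definite on them. In that case noisy training reaches any prescribed positive loss, with probability as close to one as desired, in width-independent time at every ratio $T$.

## 4 Phase Diagrams

In this section $\varepsilon=0$.

**Definition 1.** A sequence of networks is in the *kernel phase* if $K(\theta_t)-K(\theta_0)$ and $V(\theta_t)-V(\theta_0)$ tend to zero in probability for every $t$. Otherwise it is in the *feature learning phase*.

Xu and Ziyin (2025) use $K$ alone. For linear networks, the next theorem shows that the two definitions agree.

**Theorem 3.** *The network is in the kernel phase if and only if $T=0$. More precisely:*

1. *If $T=0$, then $K$ and $V$ converge to deterministic constants, uniformly on bounded time intervals, and the limiting outputs follow linear kernel dynamics.*
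2. *If $T>0$, there are $t,c>0$ with $\liminf_d\mathbb P(|S(\theta_t)-S(\theta_0)|\ge c,\ t<\tau_1)\ge c$.*
3. *If $T>0$ and $\psi=0$, the same holds for the NTK trace $R$. For one training input of unit norm and any label,*
$$
\lim_{d\to\infty}\mathbb E\,\dot R(0)=-\frac43\,e^{2T}\int_0^1(1-s)\big(1-e^{-3Ts}\big)\,ds. \tag{6}
$$

| Limit | Feature kernel at initialization | Feature kernel in training | Norms and alignments | Phase |
|---|---|---|---|---|
| $L/d\to0$ | deterministic | frozen | frozen | kernel |
| $L/d\to T>0$ | random | moves | frozen | feature learning |

**Table 1:** Phases of the NTK scaling at large depth.

In the notation of Xu and Ziyin (2025), let $d\propto\kappa^{c_d}$ and add a depth $L\propto\kappa^{c_L}$ with $0<c_L\le c_d$. The NTK scaling remains a kernel phase exactly when $c_L<c_d$. At $c_L=c_d$ the phase changes, and the alignment does not detect the change.

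## 5 Conclusion

When depth is proportional to width, training has a random limit that is determined by one forward SDE. The limit learns features by reweighting the fluctuations of the initialization, and with noise it converges to the Bayesian posterior.

Several questions remain. For nonlinear networks without noise and with $T>0$, we have not proved that the lifetime is infinite. We also have not proved that noiseless training reaches a global minimum when $T>0$. Nonsmooth or unshaped activations, growing datasets and $T=\infty$ are outside our results.

## A Theoretical Concerns

Constants never depend on $d$, and $|\cdot|$ is the Euclidean or Frobenius norm. A sequence of random variables is *tame* if each of its moments is bounded uniformly in $d$. Functions of $\theta$ are evaluated under $\mu$ unless stated otherwise.

We repeatedly use the following *approximation principle*. Suppose that $X_d^j$ converges in law to $X^j$ for each $j$, and that $X_d^j-X_d\to0$ in probability as $j\to\infty$, uniformly in $d$. Then $X_d$ and $X^j$ converge in law to a common limit. In a separable Banach space, this follows from completeness of the Prokhorov metric.

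### A.1 Two Estimates Uniform in Depth and Width

For every $\rho$, the vectors $\theta(\rho)$ and $\sqrt L\,\partial_\rho\theta(\rho)$ are independent standard Gaussians. Integrating the derivative gives the Maurey–Pisier inequality
$$
\|F(\theta(\rho))-F(\theta)\|_p\le C_p\,\rho\,\|\Gamma(F)^{1/2}\|_p,\qquad C_2=1. \tag{7}
$$
The pair $(\omega_0,\omega_t)$ has the law of $(\theta,\theta(\rho))$ for some $\rho\le\sqrt{2t}$, so (7) applies to it as well.

**Lemma 1.** *For $F\in\{f,V\}$ and $0\le k\le3$, the quantities $\partial_\rho^kF(\theta(\rho))$, $L^{-k/2}|\nabla^kF|$, $\mathcal LF$ and $\Gamma(\mathcal LF)$ are tame. Consequently, $F$ and $\Gamma(F)$ are tame for $F=O$, $\ell$, $\mathcal L\ell$ and $\nabla\ell/\sqrt L$.*

*Proof.* The law of $\partial_\rho^kF(\theta(\rho))$ does not depend on $\rho$. Fix an input, and let a superscript $(k)$ denote the $k$th derivative at $\rho=0$. Treat the readout as layer $L+1$, with one row.

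Given the earlier layers, the rows $(h^{(k)}_{l,i})_{k\le3}$ are independent and identically distributed centered Gaussian vectors. Call their variances $q_{k,l}$, so that $q_{k,0}=|x|^2L^{-k}$. If $\Xi$ is the block of $\xi$ corresponding to $W=W_{l+1}$, Leibniz's rule gives
$$
\sqrt d\,h_{l+1}^{(k)}=W\Big(z_l^{(k)}-\tbinom k2\frac{z_l^{(k-2)}}L\Big)+\frac{\Xi}{\sqrt L}\Big(kz_l^{(k-1)}-\tbinom k3\frac{z_l^{(k-3)}}L\Big).
$$
Therefore
$$
q_{k,l+1}=\frac1d\sum_{i=1}^d\Big[(h_{l,i}^{(k)})^2+\frac{2}{\sqrt L}\,h_{l,i}^{(k)}\,\psi(h_{l,i})^{(k)}+\frac{e_i}L\Big],
$$
where $e_i$ is quadratic in the variables $h_{l,i}^{(j)}$ and $\psi(h_{l,i})^{(j)}$, $j\le k$, with bounded coefficients.

Put $\bar k=\max(k,1)$ and $N_l=\max(1,\max_kq_{k,l}^{1/\bar k})$. By the chain rule, the conditional $L^p$ norms of $h^{(k)}_{l,i}$ and $\psi(h_{l,i})^{(k)}$ are $O(N_l^{\bar k/2})$. That of $e_i$ is $O(N_l^{\bar k})$. Since $\psi$ is even, the middle term is odd in the Gaussian row and has mean zero.

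It follows that $q_{k,l+1}-q_{k,l}$ has conditional mean $O(N_l^{\bar k}/L)$. By independence of the rows and $d\ge cL$, its conditional $L^p$ norm is $O(N_l^{\bar k}/\sqrt L)$. For an integer $p\ge1$, set $H_l=1+\sum_kq_{k,l}^{6p/\bar k}$, which is comparable to $N_l^{6p}$. The binomial theorem gives
$$
\mathbb EH_{l+1}\le(1+C_p/L)\,\mathbb EH_l.
$$
Hence $f^{(k)}$ and $|z_L^{(k)}|^2/d$ are tame, and so is $V^{(k)}$.

Given $\theta$, the variable $F^{(k)}$ is a polynomial in $\xi$ with leading term $L^{-k/2}\nabla^kF[\xi,\dots,\xi]$. Orthogonality of Hermite polynomials gives $k!L^{-k}|\nabla^kF|^2\le\mathbb E_\xi|F^{(k)}|^2$. Direct differentiation gives
$$
\mathbb E_\xi F^{(2)}=\mathcal LF,\qquad \mathbb E_\xi[\xi F^{(3)}]=L^{-1/2}\nabla(3\mathcal LF+2F/L).
$$
Bessel's inequality now bounds $\mathcal LF$ and $\Gamma(\mathcal LF)$. The last assertion follows from the product rule. ∎

**Lemma 2.** *Let $F$ be smooth and vector-valued, with $F$ and $\nabla F$ of polynomial growth. There is a function $g_F\ge0$ such that, with a universal constant $C$,*
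$$
|F(\theta)-F(\theta')|\le\sqrt L\,|\theta-\theta'|\,\big(g_F(\theta)+g_F(\theta')\big),\qquad \|g_F\|_2^2\le C\|\Gamma(F)\|_2.
$$

*Proof.* Let $P_t=e^{t\mathcal L}$ and define
$$
g_1^2=\sum_{j\in\mathbb Z}4^{-j}|P_{4^j}F-F|^2,\qquad g_2^2=\sup_{t>0}P_t\Gamma(F).
$$
Since $\sum_j4^{-j}(1-e^{-4^j\lambda})^2\le C\lambda$, the spectral theorem gives $\mathbb Eg_1^2\le C\,\mathbb E\Gamma(F)$. The maximal operator of a symmetric Markov semigroup is bounded on $L^2$ with a universal constant (Stein, 1970). Thus $\mathbb Eg_2^2\le C\|\Gamma(F)\|_2$.

Put $\eta=\sqrt L|\theta-\theta'|$ and choose $t=4^j$ with $\eta\le2^j<2\eta$. Then $|P_tF-F|\le2\eta g_1$ everywhere. Mehler's formula gives $|\nabla P_tF|\le P_t|\nabla F|$. For $v$ on the segment from $\theta$ to $\theta'$, Cauchy–Schwarz applied to the ratio of the two Gaussian kernels gives
$$
\big(P_t\Gamma(F)^{1/2}(v)\big)^2\le e^{L|v-\theta|^2/(2t)}P_t\Gamma(F)(\theta)\le e^{1/2}g_2(\theta)^2.
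$$
So $|P_tF(\theta)-P_tF(\theta')|\le2\eta g_2(\theta)$. Take $g_F=2(g_1+g_2)$. ∎

### A.2 Proof of Proposition 1

**Part 1.** Given the earlier layers, the preactivations of a neuron, over all inputs and copies, form a centered Gaussian vector. Its covariance $Q_l$ is a Markov chain:
$$
Q_{l+1}=C\circ\frac1d\sum_{i=1}^d\sigma(h_{l,i})\sigma(h_{l,i})^\top,\qquad h_{l,i}\overset{\text{iid}}{\sim}\mathcal N(0,Q_l).
$$
The outputs are conditionally $\mathcal N(0,Q_{L+1})$, and the diagonal blocks of $Q_{L+1}$ are the feature kernels.

By evenness of $\psi$, the conditional mean of $Q_{l+1}$ is $C\circ(Q_l+\Psi(Q_l)/L)$. The conditional covariance of its entries $(i,j)$ and $(i',j')$ is $d^{-1}(Q_{ii'}Q_{jj'}+Q_{ij'}Q_{ji'}+o(1))$. Fourth moments of the increments are $O(L^{-2})$. All three statements hold locally uniformly in $Q_l$.

Suppose first that $Q(0)$ is positive definite. The coefficients of (3) are smooth on the open positive definite cone and grow at most linearly. We check that the solution stays in this cone.

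The matrix $G_{aa'}=\Delta_{a1}+\Delta_{a'1}-\Delta_{aa'}$ is positive semidefinite, being the limiting covariance of one coordinate of $\sqrt L(\theta^a-\theta^1)$. With $E=\operatorname{diag}(\Delta_{a1})$, the drift of (3) is
$$
\Psi(Q)+G\circ Q-EQ-QE.
$$
Its first two terms are positive semidefinite. By Itô's formula, $\log\det Q$ has drift bounded below by a constant and martingale part $\sqrt{2T}\operatorname{tr}\mathsf B$. So it does not reach $-\infty$.

Thus (3) has a unique solution, which stays in the open cone. A Markov chain whose rescaled means and covariances converge locally uniformly to the coefficients of a well-posed SDE, and whose large jumps are negligible, converges to that SDE (Stroock and Varadhan, 1979, Section 11.2). We apply this up to the exit from compact subsets of the cone.

For a singular start, add independent $\mathcal N(0,\iota)$ variables to all entries of $h_0$. This replaces $Q_0$ by $Q_0+\iota\,\mathrm{Id}$. Let $\tilde h$ denote the modified preactivations. The cross term again vanishes by parity, so
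$$
\mathbb E|h_{l+1}-\tilde h_{l+1}|^2\le(1+C/L)\,\mathbb E|h_l-\tilde h_l|^2.
$$
The outputs and feature kernels therefore change by $O(\sqrt\iota)$ in $L^1$, uniformly in $d$ and $\Delta$. The approximation principle completes part 1.

**Part 2.** By Lemma 1 and Taylor's formula, in every $L^p$,
$$
\mathbb E_\xi\delta=\tfrac12\rho^2D+O(\rho^3),\qquad \mathbb E_\xi\delta\delta^\top=\rho^2K+O(\rho^3). \tag{8}
$$
For $\rho\le1$, the estimators (2) thus have $L^2$ error at most $C(\rho+1/(\rho\sqrt N))$. At finitely many times, all the copies involved satisfy the hypothesis of part 1. The approximation principle gives convergence of the finite-dimensional laws. Inequality (7) gives $\mathbb E|O(\omega_t)-O(\omega_s)|^4\le C|t-s|^2$, hence tightness. ∎

**A decorrelation estimate.** Suppose that the copies form two groups, with all distances between the groups at least $\rho^2/2$. The diagonal entries of $Q$ solve equations that do not involve $\Delta$. All entries therefore have moments bounded independently of $\Delta$ and of $\iota\le1$. For an entry $q$ of the off-diagonal block $Q^{12}$, Itô's formula gives $\frac{d}{ds}\mathbb Eq^2\le-\rho^2\mathbb Eq^2+C$. Hence
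$$
\mathbb E|Q^{12}(s)|^2\le C\big(e^{-\rho^2s}+\rho^{-2}\big). \tag{9}
$$

### A.3 Proof of Proposition 2 and Corollary 1

For $\varepsilon=0$, the energy identity and Cauchy–Schwarz give
$$
|\theta_t-\theta_0|^2\le t\,\ell(\theta_0)/L. \tag{10}
$$
So the flow exists for all positive times and is a diffeomorphism onto its image. Its Jacobian with respect to $\mu$ is $\exp(-\int_0^t\mathcal L\ell)$. A change of variables proves (5).

For $\varepsilon>0$, (1) is a gradient diffusion with the finite reversible measure $e^{-\ell/\varepsilon}\mu$. Such a diffusion on Euclidean space does not explode (Grigor'yan, 2009, Chapter 11). By Girsanov's theorem and Itô's formula, its path law has density
$$
Z_t=\exp\Big(\frac{\ell_0-\ell_t}{2\varepsilon}+\frac12\int_0^t\mathcal L\ell-\frac1{4\varepsilon}\int_0^t\Gamma(\ell)\Big) \tag{11}
$$
with respect to the law of $(\omega_{\varepsilon s})_{s\le t}$. This is the functional (4).

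The product $Z_te^{-\int_0^t\mathcal L\ell}$ is the same functional for the loss $-\ell$, evaluated on the reversed path. The process $\omega$ is reversible, and a stochastic exponential is a supermartingale. So this product has conditional mean at most one given the endpoint $\omega_{\varepsilon t}$, which proves (5).

For Corollary 1, (10) shows that all weight matrices move by $o(1)$ in Frobenius norm. Their initial norms all exceed one with probability tending to one, which gives part 1. Part 2 is (5) applied to an indicator. Its last sentence follows from tightness of $A_t$, which is proved in the three cases below. ∎

### A.4 Proof of Theorem 1

**Part 1.** The density (11) is a continuous functional of the path of $O$. By Proposition 1, it suffices to prove that $Z_t$ is uniformly integrable. Equivalently, $Z_t$ must be tight under the training law.

On $\{\ell(\theta_0)\le b\}$, the initial law is at most $e^{b/\varepsilon}$ times the invariant measure $e^{-\ell/\varepsilon}\mu$. On this event, the law of each $\theta_s$ is therefore at most $e^{b/\varepsilon}\mu$. Since $\ell$ and $\mathcal L\ell$ are tame, $A_t$ is tight. Finally, $\log Z_t\le\ell_0/(2\varepsilon)+A_t/2$.

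**Part 2.** Let $\theta_t$ be gradient flow and let $\theta_t^\varepsilon$ solve (1), with the same initialization and $\varepsilon\le1$. These two points are far apart in parameter space, so we compare both with
$$
\tilde\theta_t=e^{-\varepsilon t/L}\theta_t+\sqrt{2\varepsilon/L}\int_0^te^{-\varepsilon(t-s)/L}\,dB_s.
$$
Given the gradient flow, $\tilde\theta_t$ is an Ornstein–Uhlenbeck step of length $\varepsilon t$ from $\theta_t$. By (5), for $\varphi\ge0$,
$$
\mathbb E[\varphi(\theta_t,\tilde\theta_t);\,t\le\tau_M]\le e^M\,\mathbb E\varphi(\omega_0,\omega_{\varepsilon t}). \tag{12}
$$

Put $\bar\tau=\tau_M\wedge\tau^\varepsilon_{M+1}$, $G=\nabla\ell/\sqrt L$ and $v_t=\sqrt L(\theta_t^\varepsilon-\tilde\theta_t)$. The noise cancels, leaving
$$
\dot v=-\frac\varepsilon Lv-G(\theta_t^\varepsilon)+e^{-\varepsilon t/L}G(\theta_t),\qquad v_0=0.
$$
Lemma 2 gives
$$
\frac{d|v|}{dt}\le\big(g_G(\theta_t^\varepsilon)+g_G(\tilde\theta_t)\big)|v|+|G(\tilde\theta_t)-G(\theta_t)|+\varepsilon t\,|G(\theta_t)|.
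$$
By (5), (12) and Lemma 1, the integral over $[0,\bar\tau]$ of the coefficient of $|v|$ has mean at most $C_M$. Using (7) as well, the integral of the other two terms has mean at most $C_M\sqrt\varepsilon$. Gronwall's inequality shows that $\sup_{t\le\bar\tau}|v_t|\to0$ in probability as $\varepsilon\to0$, uniformly in $d$.

Apply Lemma 2 and the same bounds to $F=O$ and $F=\mathcal L\ell$. In the same sense,
$$
\int_0^{\bar\tau}|F(\theta_t^\varepsilon)-F(\theta_t)|\,dt\to0. \tag{13}
$$
In particular, $\eta=\sup_{t\le\bar\tau}|A^\varepsilon_t-A_t|\to0$. When $\eta<1$, we have $\bar\tau=\tau_M$. We then also have $|\tau_M^\varepsilon-\tau_M|\le\eta$, because both $A$ and $A^\varepsilon$ have slope at least one.

Consider
$$
X_d^\varepsilon=\big(\tau_M^\varepsilon,\ O(\theta^\varepsilon_t)1_{t\le\tau_M^\varepsilon}\big)\in\mathbb R\times L^1[0,M].
$$
By (5), the squared $L^2$ norm of the second component has bounded mean, uniformly in $d$ and $\varepsilon\ge0$. The interval between the two stopping times therefore contributes a vanishing amount in $L^1$. With (13), this gives $X_d^\varepsilon-X_d^0\to0$ in probability, uniformly in $d$.

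For $\varepsilon>0$, $X_d^\varepsilon$ is a continuous functional of the path of $O$, so it converges by part 1. The approximation principle gives convergence of $X_d^0$ and identifies its limit.

To obtain uniform convergence, note that $|\dot O|^2\le\Gamma(\ell)\Gamma(O)$. Inequality (5) gives
$$
\mathbb E\int_0^{\tau_M}|\dot O|^2dt\le C_M,\qquad \mathbb P(\tau_M\le t)\le\frac{\mathbb EA_{t\wedge\tau_M}}M\le C_Mt. \tag{14}
$$
So the stopped paths are tight in the uniform topology, and the limiting $\tau_M$ is positive. A continuous path stopped at a positive time is determined by its image in $\mathbb R\times L^1$, so the limit is unique. Stopping at a lower level is a continuous operation, which makes the limits consistent in $M$.

**Part 3, linear networks.** It suffices to show that $A_t$ is tight for each $t$. Since $f$ is multilinear in $L+2$ blocks, $D=-(1+2/L)f$. The residual is bounded by its initial value, so only $K$ needs a bound.

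Put $p_{-1}=x$ and $p_l=h_l/\sqrt d$. Let $M_{l,j}=d^{-(l-j)/2}W_l\cdots W_{j+1}$, $b_l=M_{L,l}^\top u/\sqrt d$ and $b_{L+1}=1$. Then
$$
K(x,x)=\frac1L\sum_{l=0}^{L+1}|p_{l-1}|^2|b_l|^2. \tag{15}
$$
Let a superscript $0$ denote initial values, and put $U_j=W_j-W_j^0$. Telescoping gives
$$
p_l=p_l^0+d^{-1/2}\sum_{j=0}^lM^0_{l,j}U_jp_{j-1}.
$$
Set $m_j=\max_{l\ge j}|M^0_{l,j}|^2/d$. By (10) and Cauchy–Schwarz, throughout $[0,t]$,
$$
|p_l|^2\le2|p_l^0|^2+\frac{2t\,\ell(\theta_0)}L\sum_{j\le l}m_j|p_{j-1}|^2.
$$

Both $|p_l^0|^2$ and $|M_{l,j}^0|^2/d$ are martingales in $l$, with second moments at most $C(1+2/d)^{L+1}\le C$. By Doob's inequality, $\max_l|p^0_l|^2$ and $L^{-1}\sum_jm_j$ are tight. The discrete Gronwall inequality gives a tight bound on $\max_l|p_l|$ over $[0,t]$. The transposed network gives the same for $b_l$, and (15) concludes.

**Part 3, $T=0$.** Equation (3) is now deterministic. In the limit, $V$ is constant and the outputs of all copies are jointly Gaussian. By (2), $(f,D)$ is Gaussian as well.

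We claim that $K$ also has a deterministic limit. Let $\bar K=\rho^{-2}\mathbb E_\xi\delta\delta^\top$. Then
$$
\mathbb E\bar K_{\alpha\beta}^2=\rho^{-4}\,\mathbb E[\delta_{1\alpha}\delta_{1\beta}\delta_{2\alpha}\delta_{2\beta}].
$$
By (8), covariances between $\delta_1$ and $\delta_2$ are $O(\rho^4)$. Wick's formula shows that the limiting variance of $\bar K_{\alpha\beta}$ is $O(\rho^4)$. Since $K=\bar K+O(\rho)$ in $L^2$, the claim follows on letting $\rho\to0$.

The tame variable $Y=1+|r\cdot D+R|$ therefore has a limit with an exponential tail. Choose $a_j=C(j+1)$, with $C$ so large that
$$
\limsup_d\ (j+1)e^{j+1}\,\mathbb E[Y;Y>a_j]\le2^{-j}\qquad(j\ge1).
$$
Between $\tau_j$ and $\tau_{j+1}$, $A$ increases by one. Hence
$$
1\le a_j(\tau_{j+1}-\tau_j)+\int_0^{\tau_{j+1}}Y1_{Y>a_j}\,dt.
$$
By (5), the last integral exceeds $1/2$ with limiting probability at most $2^{1-j}$. For integers $M>J$, with limiting probability at least $1-2^{2-J}$,
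$$
\tau_M\ge\sum_{j=J}^{M-1}\frac1{2a_j}.
$$
The series diverges, so $\lim_M\limsup_d\mathbb P(\tau_M\le t)=0$ for every $t$. ∎

### A.5 Proof of Theorem 2

Let $\pi$ be the probability measure proportional to $e^{-\ell/\varepsilon}\mu$. Jensen's inequality gives $\pi\le C\mu$. Also, $\mu\le e^{b/\varepsilon}\pi$ on $\{\ell\le b\}$. Assume $|\varphi|\le1$ and put
$$
G_t(\theta)=\mathbb E[\varphi(O(\theta_t))\mid\theta_0=\theta].
$$
We show that $G_t$ is nearly constant when $t$ is large.

**Step 1: $G_t$ stabilizes.** By reversibility, $c_d(t)=\pi(\varphi G_t)$ is nonnegative and nonincreasing. By Theorem 1, it converges to some $c(t)$. For $t'>t$,
$$
\pi(|G_t-G_{t'}|^2)=c_d(2t)-2c_d(t+t')+c_d(2t')\le c_d(2t)-c_d(2t').
$$
The limit of the right side is at most $c(2t)-c(\infty)$. Since $\ell$ is tight under $\mu$, there is a positive function $\eta(t)\to0$ such that
$$
\limsup_d\mathbb E|G_t-G_{t'}|\le\eta(t)\qquad\text{for all }t'>t.
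$$

**Step 2: $G_t$ is nearly invariant under rotation.** The spectral theorem gives $\pi(\Gamma(G_{t'}))\le1/(\varepsilon t')$. Integrating the derivative along $\theta(\cdot)$ gives
$$
\mathbb E|G_{t'}(\theta(\rho))-G_{t'}(\theta)|\le2\,\mathbb P\Big(\sup_{0\le\rho'\le\rho}\ell(\theta(\rho'))>b\Big)+\rho\sqrt{\frac{e^{b/\varepsilon}}{\varepsilon t'}}.
$$
For fixed $\rho$, the supremum is tight by Lemma 1. Let $t'\to\infty$ and then $b\to\infty$. With Step 1, this yields
$$
\limsup_d\mathbb E|G_t(\theta(\rho))-G_t(\theta)|\le2\eta(t)\qquad\text{for every }\rho. \tag{16}
$$

**Step 3: distant copies are independent.** By (11),
$$
G_t(\theta)=\mathbb E[Z_t\,\varphi(O(\omega_{\varepsilon t}))\mid\omega_0=\theta].
$$
We make four approximations, each uniform in $d$. Truncate $Z_t$, using uniform integrability. Replace time integrals by Riemann sums, using tightness. Replace $K$ and $D$ by (2). Replace the conditional expectation by an average over independent paths from $\theta$.

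The result is a bounded continuous function $H$ of $(f,V)$ at finitely many copies branching from $\theta$, with $\limsup_d\mathbb E|H-G_t|\le\eta(t)$. Build $H'$ in the same way from $\theta(\rho)$, with fresh randomness. All distances between the two groups of copies are at least $\rho^2/2$.

For fixed $\iota>0$, each group's block of $Q$ solves its own SDE, which does not involve $\rho$. The covariation of the two blocks is quadratic in $Q^{12}$, so it vanishes as $\rho\to\infty$ by (9). Every joint limit therefore solves the product SDE, whose law is unique. The conditional covariance $Q^{12}(1)$ between the outputs also vanishes. The error due to $\iota$ is uniform in $\rho$. Thus $H$ and $H'$ become independent and identically distributed as $d\to\infty$ and then $\rho\to\infty$.

By (16), these independent copies differ by at most $4\eta(t)$ in $L^1$. So there is a constant $m$ with $\limsup_d\mathbb E|G_t-m|\le5\eta(t)$. Since $\pi\le C\mu$ and $\pi(G_t)=\pi(\varphi)$,
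$$
\limsup_d|\mathbb E\varphi(O(\theta_t))-\pi(\varphi)|\le C\eta(t).
$$
By Proposition 1, $\pi(\varphi)$ converges to the stated ratio. ∎

### A.6 Proof of Theorem 3

**Part 1.** Section A.4 shows that $K$ and $V$ have deterministic limits at initialization and that $\tau_*=\infty$. By Corollary 1, they have the same limits at each time. Theorem 1 makes the convergence locally uniform, and $\dot f=-Kr$ passes to the limit.

**A reduction.** For $F=S$ or $R$, it suffices to prove $\liminf_d|\mathbb E\dot F(0)|>0$. Indeed, $\dot F=-\Gamma(\ell,F)$ and $\ddot F=\Gamma(\ell,\Gamma(\ell,F))$ are tame by Lemma 1. The Paley–Zygmund inequality then gives $\mathbb P(|\dot F(0)|\ge c)\ge c$ for large $d$. By (5) and (14),
$$
\mathbb E\int_0^{t\wedge\tau_1}|\ddot F|\,ds\le Ct,\qquad \mathbb P(\tau_1\le t)\le Ct.
$$
For small fixed $t$, both $t<\tau_1$ and $|F(\theta_t)-F(\theta_0)|\ge ct/2$ hold with probability at least $c/2$.

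**Part 2.** The function $S$ does not involve $u$, and $\mathbb E_u\ell=(S+\sum_{\alpha\in I}y_\alpha^2)/2$. Together with (7), this gives
$$
-\mathbb E\dot S(0)=\tfrac12\mathbb E\Gamma(S)\ge\frac{\mathbb E|S(\theta(\rho))-S(\theta)|^2}{2\rho^2}. \tag{17}
$$

Apply (3) to the training inputs and the copies $\theta,\theta(\rho)$. Put $J=\operatorname{tr}Q^{11}-\operatorname{tr}Q^{22}$. Its drift is bounded in $L^2$, and its quadratic variation grows at the rate
$$
2T\big(|Q^{11}|^2+|Q^{22}|^2-2|Q^{12}|^2\big).
$$
The diagonal entries of $Q$ have nonnegative drift, so $\mathbb E|Q^{11}|^2\ge\max_{\alpha\in I}|x_\alpha|^4>0$. By (9), we can fix $\rho$ so that the expected rate is at least $cT$ for $s\ge1/2$.

The martingale increment on $[1-\eta,1]$ is orthogonal to $J(1-\eta)$. Hence $\|J(1)\|_2\ge\sqrt{cT\eta}-C\eta$, which is positive for small $\eta$. This bound and all moment bounds are uniform in $\iota$. So the right side of (17) has a positive limit.

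**Part 3.** Write $W_{L+1}=u^\top$, $s_l=\sum_{\alpha\in I}|p_l(x_\alpha)|^2$ and $k_l=s_{l-1}|b_l|^2$. Then $R=L^{-1}\sum_{l=0}^{L+1}k_l$.

The variable $k_l$ does not involve $W_l$, and it is the mean of $\sum_{\alpha\in I}f_\alpha^2$ over $W_l$. Also, $\mathbb E[Rf]=0$ by the symmetry $u\mapsto-u$. Gaussian integration by parts gives the exact identity
$$
\mathbb E\dot R(0)=\mathbb E[R\,\mathcal L\ell]=\mathbb ER^2-\frac{L+2}{L^2}\sum_l\mathbb Ek_l^2=-\frac1{L^2}\sum_{l<l'}\mathbb E(k_l-k_{l'})^2. \tag{18}
$$

Fix $l<l'$ and put $M=M_{l'-1,l}$. Given all layers except $W_l$ and $W_{l'}$, the variables $k_l$ and $k_{l'}$ are independent, with the common mean $\bar k=s_{l-1}|b_{l'}|^2|M|^2/d$. Therefore
$$
\mathbb E(k_l-k_{l'})^2=(\mathbb Ek_l^2-\mathbb E\bar k^2)+(\mathbb Ek_{l'}^2-\mathbb E\bar k^2), \tag{19}
$$
and both brackets are nonnegative.

Let $X=\mathbb E|Me_1|^2|Me_2|^2$ and $Y=\mathbb E(Me_1\cdot Me_2)^2$. One more Gaussian factor in $M$ replaces $(X,Y)$ by $(X+2Y/d,\ Y+(X+Y)/d)$. After $m=l'-l-1$ factors,
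$$
X=\tfrac13(1+2/d)^m+\tfrac23(1-1/d)^m.
$$
Moreover, $\mathbb E(|M|^2/d)^2=X+O(1/d)$ and $\mathbb E|b_l|^4=(1+2/d)^{L+1-l}$. With $s=(l'-l)/L$, we obtain, uniformly in $l<l'$,
$$
\mathbb Ek_l^2-\mathbb E\bar k^2=\Big(\tfrac23(1-e^{-3Ts})+o(1)\Big)\mathbb Ek_l^2.
$$
Since $\mathbb Ek_l^2\ge(\sum_{\alpha\in I}|x_\alpha|^2)^2$, the quantity (18) stays bounded away from zero when $T>0$.

For one training input of unit norm, $\mathbb Ek_l^2=(1+2/d)^{L+1}\to e^{2T}$ for every $l$. The two brackets in (19) are then equal, and the Riemann sum (18) converges to (6). ∎
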